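# No First-Order Sentence Defines the Finite Measurable Majorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurability of a finite social decision frame is characterized by an infinite coherence scheme, which no finite set of universal axioms can replace. This paper asks whether one axiom suffices when quantifiers over voting blocs may alternate. The answer is negative, and the quantifier rank needed for electorates of at most $n$ voters is determined. With Boolean terms allowed in atomic formulas, it is within $2$ of $\lceil\log_2 n\rceil$ for large $n$. It is $\Theta(\sqrt{\log\log\log n})$ if head counts may be compared, and $\Theta(\log^* n)$ if instead the voters are linearly ordered. The same construction shows that representability of finite comparative probability orders has no first-order definition, the rank needed being $\Theta(\sqrt{\log\log\log n})$. A variant shows that weightedness of finite simple games has none either.

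## 1. Introduction

A representation theorem says which qualitative judgments can be explained by numbers. For judgments of the form *this bloc is a strict majority*, Moss and Pedersen (2026a) show that the exact condition is *coherence*, a scheme with one instance for each length of a sequence of blocs. They ask whether a single axiom would do. In their term logic it will not (Moss and Pedersen, 2026b).

An axiom of that logic, however, only says that all choices of blocs satisfy some Boolean condition. It cannot say that for every bloc there is another that complements it in a prescribed way, or even that every voter sometimes matters. This paper asks what happens when the restriction is lifted. *Does some first-order sentence about blocs hold in exactly those finite frames that are measurable?*

The known results do not decide this. Scott and Suppes (1958) conjectured that a finitely axiomatizable class of finite structures closed under substructures always has a universal axiom, which would have settled the matter. Tait (1959) refuted the conjecture. The same gap arises for comparative probability, where the cancellation conditions of Kraft, Pratt, and Seidenberg (1959) and Scott (1964) are known not to reduce to a *universal* sentence (Ibeling et al., 2023, Proposition 3.12).

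This paper makes two contributions. The first is a negative answer in both settings. For frames, the answer stays negative if the language can compare the numbers of voters in two blocs, or if it can refer to a linear order on the voters. The second is to find, in each case, the depth of quantification that a given electorate size requires. In the basic language, alternation saves at most two quantifiers over a universal sentence that simply lists the admissible configurations.

One example drives all of the lower bounds. A society consists of a small *council* and a large *crowd*. Once the council has voted, all divisions of the crowd with at least two members on each side lead to the same outcome. The rule thus makes no reference to the size of the crowd. Nevertheless, it is measurable for exactly one crowd size, and the council has only polylogarithmically many members in that size. A test for measurability must therefore count the crowd, and the majority predicate gives it no help.

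Section 2 introduces the languages, Section 3 gives the construction, and Section 4 states the results and compares them with earlier work. Proofs are collected in the Appendices.

## 2. Frames & Quantified Majority Languages

A **frame** is a pair $(W,\mathcal M)$, where $W$ is a finite nonempty set of **voters** and $\mathcal M\subseteq 2^W$. Subsets of $W$ are **blocs**. A bloc $A$ is a **tie** if neither $A$ nor $A^c$ belongs to $\mathcal M$. We identify blocs with their indicator functions and put $\chi_A=A-A^c\in\{\pm1\}^W$. For a vector $x$ and a set $T$ of coordinates, $x(T)$ denotes $\sum_{j\in T}x_j$.

The frame is **measurable** if there are positive integer weights $\mu$ such that, for every bloc $A$,
$$A\in\mathcal M\quad\text{if and only if}\quad \mu\cdot\chi_A>0 .$$

A **comparative structure** is a pair $(W,\succeq)$, where $W$ is again finite and $\succeq$ is a binary relation on $2^W$. It is **representable** if there is a probability measure $\mu$ such that $A\succeq A'$ exactly when $\mu(A)\ge\mu(A')$. Representable structures satisfy **de Finetti's axioms**:

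- $\succeq$ is a total preorder, $W\succ\varnothing$, and $A\succeq\varnothing$ for all $A$;
- if $E$ is disjoint from $A\cup A'$, then $A\succeq A'$ if and only if $A\cup E\succeq A'\cup E$.

**Definition 2.1 (Languages).** Variables range over blocs, and terms are Boolean combinations of variables. Formulas are built from atomic formulas by connectives and quantifiers.

- $\mathcal L$ has the atomic formulas $\mathsf A t$ ("$t=W$") and $\mathsf M t$ ("$t\in\mathcal M$").
- $\mathcal L_\#$ adds to $\mathcal L$ the head-count comparisons $|t|\le|t'|$.
- $\mathcal L_<$ adds to $\mathcal L$ the formulas $t<t'$ ("every member of $t$ precedes every member of $t'$"). It is interpreted in frames with an arbitrary linear order on $W$.
- $\mathcal L_{\rm cp}$ has the atomic formulas $\mathsf A t$ and $t\succeq t'$. It is interpreted in comparative structures.

The **rank** of a formula is its depth of quantifier nesting.

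Thus $\mathcal L$ is the first-order language of the Boolean algebra $2^W$ with the predicate $\mathcal M$. Its quantifier-free part is the term logic of Moss and Pedersen.

**Example 2.2 (Speaking of Voters).** Singletons are the minimal nonempty blocs, so all four languages can quantify over voters at constant cost in rank. In particular, $\mathcal L$ can say that $v$ is **at least as desirable** as $w$: replacing $w$ by $v$ in a majority that contains $w$ but not $v$ always gives a majority.

**Definition 2.3 (Rank of Measurability).** Let $\rho(n)$ be the least rank of an $\mathcal L$-sentence which, among frames with at most $n$ voters, holds in exactly the measurable ones. Define $\rho_\#(n)$ and $\rho_<(n)$ likewise, and define $\rho_{\rm cp}(n)$ using representability.

A single sentence that worked for all finite electorates would bound the corresponding function.

## 3. Councils and Crowds

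Fix $p\ge3$ and put $N=2^p$. Let $J$ be a set of $28(p+1)$ **tokens**. Give them values $c\in\mathbb Z^J$ so that each of $\pm1,\pm2,\pm4,\dots,\pm2^p$ occurs exactly $14$ times. Then $c(J)=0$. Fix a token $*$ with $c_*=N$. The **council** is
$$C=\bigl\{(T,\sigma)\;:\;T\subseteq J,\ \ |T|\le10,\ \ c(T)=1,\ \ \sigma\in\{\pm1\}\bigr\},$$
so that $|C|=O(p^{10})$. For $x\in\mathbb Q^J$, define $\hat x\in\mathbb Q^C$ by $\hat x(T,\sigma)=\sigma\,x(T)$. Let $V=\{\hat x:x\in\mathbb Q^J\}$.

**Lemma 3.1 (Rigidity).** *The map $x\mapsto\hat x$ is injective. If $\hat x\in\{-1,0,1\}^C$, then there is a unique $\lambda\in\{-1,0,1\}$ such that*
$$x_j-\lambda c_j\in\{-2,-1,0,1,2\}\qquad\text{for all }j\in J .$$
*If $\hat x$ has no zero entry, then $\lambda\ne0$.*

For such $x$ we write $x_*=\lambda N+\delta$, where $|\delta|\le2$.

The all-ones vector lies in $V^\perp$. Each $z\notin V$ is orthogonal to only a proper subspace of $V^\perp$. We may therefore fix a rational vector $u\in V^\perp$ with positive entries such that $u\cdot z\ne0$ for all $z\in\{-1,0,1\}^C\setminus V$.

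**Definition 3.2 (Council-and-Crowd Structures).** For $m\ge1$, let $W_m=C\sqcup B$, where the **crowd** $B$ has $m$ members. The **score** of $z\in\{-1,0,1\}^{W_m}$ is
$$s_m(z)=\begin{cases}u\cdot z|_C&\text{if }z|_C\notin V,\\[2pt] \lambda m+\delta+z(B)&\text{if }z|_C=\hat x.\end{cases}\tag{1}$$
The frame $\mathscr F_m$ has $A\in\mathcal M$ if and only if $s_m(\chi_A)>0$. The comparative structure $\mathscr P_m$ has $A\succeq A'$ if and only if $s_m(A-A')\ge0$.

Note that $s_m(-z)=-s_m(z)$. By the score of a bloc $A$ we mean $s_m(\chi_A)$.

Call a family of frames on the sets $W_m$ **size-blind** if one rule, independent of $m$, decides whether $A\in\mathcal M$ from the data
$$A\cap C,\qquad \min(|A\cap B|,2),\qquad\min(|B\setminus A|,2).$$

**Proposition 3.3.** *The family $(\mathscr F_m)$ is size-blind. The frame $\mathscr F_m$ is measurable if and only if $m=N$, and $\mathscr P_m$ is representable if and only if $m=N$.*

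## 4. The Quantifier Rank of Measurability

**Theorem 4.1.** *For all sufficiently large $n$,*
$$\lceil\log_2n\rceil-2\;\le\;\rho(n)\;\le\;\lceil\log_2n\rceil .$$
*The upper bound is achieved by a universal sentence.*

**Theorem 4.2.** *Both $\rho_\#(n)$ and $\rho_{\rm cp}(n)$ are $\Theta\bigl(\sqrt{\log\log\log n}\,\bigr)$. The lower bound on $\rho_{\rm cp}$ holds even if only structures satisfying de Finetti's axioms are considered.*

**Theorem 4.3.** *We have $\rho_<(n)=\Theta(\log^*n)$, where $\log^*$ is the iterated logarithm.*

Each language has finitely many inequivalent sentences of each rank. Since all four functions are unbounded, we obtain the following.

**Corollary 4.4.** *No set of sentences of bounded rank, and in particular no finite set, in any one of $\mathcal L$, $\mathcal L_\#$, $\mathcal L_<$ defines measurability among finite frames. No such set in $\mathcal L_{\rm cp}$ defines representability among finite de Finetti orders.*

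Moss and Pedersen (2026a) show that the axioms of Suppes (1974) for *certain* and *more likely than not* do not guarantee representability. Taking $W$ to be the only certain event, Corollary 4.4 shows that no finite first-order revision of those axioms is both necessary and sufficient on finite spaces.

### 4.1. Frames without ties

Ties can be removed from the construction. A **constant-sum simple game** is a frame in which $\mathcal M$ is closed under supersets and contains exactly one of each pair $A,A^c$. It is **weighted** if $\mathcal M=\{A:\mu(A)\ge q\}$ for some nonnegative weights $\mu$ and quota $q$.

**Proposition 4.5.** *No sentence of $\mathcal L_\#$, and no sentence of $\mathcal L_<$, defines weightedness among finite constant-sum simple games.*

### 4.2. Comparison with other non-axiomatizability results

The closest work is Moss and Pedersen (2026b). It shows that shortest coherence violations can be arbitrarily long, reports an earlier proof of this by Blanco, and deduces that the term logic has no finite axiomatization of measurability. Related results are due to Taylor and Zwicker (1995) for simple games, Couceiro, Lehtonen, and Schölzel (2015) for threshold functions, and Ibeling et al. (2023) for comparative probability. Han (2026) determines asymptotically how few voters a shortest trade of given length requires. These results concern universal conditions. A long violation does not by itself defeat alternating quantifiers, which may describe the blocs involved without listing them.

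Narens (1980) proves first-order non-axiomatizability of qualitative probability when infinite structures are admitted. For finite structures, a theorem of the present kind for difference measurement, due to Lindström, is reported by Luce et al. (1990, Chapter 21). Egrot and Hirsch (2020) prove that representable relation algebras need unbounded quantifier depth. We know of no earlier result of this kind for finite frames or finite comparative probability orders.

Several tools are borrowed. Indexing voters by subsets of a base set, and using a generic vector to decide all blocs outside a subspace, follow Moss and Pedersen (2026b). Lemma A.1 adapts the proximity argument of Cook et al. (1986), in the spirit of block quantifier elimination (Weispfenning, 1990). Defining large multipliers recursively and then passing to congruences, as in Lemma B.3, goes back to Fischer and Rabin (1974). The arguments about bare sets and linear orders are standard.

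## 5. Conclusion

Coherence cannot be replaced by finitely many first-order axioms about blocs, and the cancellation conditions cannot be replaced by finitely many first-order axioms about events. In both cases, a qualitative structure can impose an exact numerical requirement on a set that sentences of small rank cannot count.

One natural case is not settled here: the language with *both* a linear order and head counts. Our strategies do not apply to it, and we do not know whether one of its sentences defines measurability.

## Appendix A. Technical Preliminaries

In each round of the Ehrenfeucht–Fraïssé game, Spoiler chooses a bloc in one of two structures and Duplicator answers with a bloc in the other. Duplicator wins if the resulting tuples satisfy the same atomic formulas, with arbitrary terms. Two structures agree on all sentences of rank at most $r$ if and only if Duplicator can win the $r$-round game (Libkin, 2004, Chapters 3 and 7). The usual proof applies because there are finitely many inequivalent terms in finitely many variables.

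We also use the bound $\operatorname{lcm}(1,\dots,q)\ge2^q$ for $q\ge7$ (Nair, 1982).

### A.1. Splitting vectors of head counts

For $a,a'\in\mathbb N^d$, write $a\sim_{K,H,Q}a'$ if $a\equiv a'\pmod Q$ and the two vectors satisfy the same inequalities $e\cdot a\le h$, where $e\in\mathbb Z^d$, $h\in\mathbb Z$, $\|e\|_\infty\le K$ and $|h|\le H$.

**Lemma A.1.** *Let $d,K,H,Q$ be positive integers and $\Delta=(2dK)^d$. Suppose that $a,a'\in\mathbb N^d$ are equivalent for the parameters*
$$\bigl(\Delta^3,\ \Delta^5(H+Q),\ \Delta!\,Q\bigr).$$
*Then for every integer vector $0\le x\le a$ there is an integer vector $0\le x'\le a'$ with $(x,a-x)\sim_{K,H,Q}(x',a'-x')$.*

*Proof.* For each inequality in the definition of $\sim_{K,H,Q}$, record either it or its integer negation, whichever holds of $(x,a-x)$. This gives an integer system
$$Ex\le Ga+h,\tag{2}$$
where the entries of $E$, $G$, $h$ have absolute value at most $2K$, $K$, $H+1$, respectively. Every minor of $E$ has absolute value at most $\Delta$. The system includes $0\le x\le a$, so for the given $a$ it defines a nonempty polytope. Let $v$ be a vertex.

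We first move $x$ close to $v$. Consider the cone of all $z$ such that $E_iz\ge0$ for the rows with $E_i(x-v)\ge0$, and $E_iz\le0$ for the other rows. It is pointed, and by Cramer's rule it is generated by integer vectors with entries bounded by $\Delta$. By Carathéodory's theorem, $x-v=\sum_l\alpha_lz_l$ for at most $d$ such vectors, with $\alpha_l\ge0$. Put
$$x^0=x-\sum_lQ\lfloor\alpha_l/Q\rfloor z_l .$$
Both $x-x^0$ and $x^0-v$ lie in the cone. Hence each $E_ix^0$ lies between $E_iv$ and $E_ix$, and $x^0$ satisfies (2). Also $x^0\equiv x\pmod Q$ and $\|x^0-v\|_\infty\le dQ\Delta\le\Delta^2Q$.

The vertex $v$ solves $d$ independent rows of (2) with equality. Cramer's rule gives $Dv=Ua+k^0$ with $D,U,k^0$ integral and $1\le D\le\Delta$. The entries of $U$ are bounded by $d\Delta K\le\Delta^2/2$, and those of $k^0$ by $d\Delta(H+1)\le\Delta^2H$. Therefore
$$Dx^0=Ua+k,\qquad k\in\mathbb Z^d,\qquad\|k\|_\infty\le\Delta^3(H+Q).$$

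Define $x'=(Ua'+k)/D$. Since $DQ$ divides $a'-a$, this is an integer vector congruent to $x^0$, and so to $x$, modulo $Q$. System (2) for $x^0$ reads
$$(EU-DG)\,a\le Dh-Ek .$$
Its coefficients are bounded by $\Delta^3$ and its constants by $\Delta^5(H+Q)$, so it also holds for $a'$. Thus $Ex'\le Ga'+h$. Hence $0\le x'\le a'$, and $(x',a'-x')$ satisfies all the required inequalities and congruences. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 3.1

Suppose $\hat x\in\{-1,0,1\}^C$. Let $Z\subseteq J$ have $|Z|\le9$ and $c(Z)=0$. Some token $o\notin Z$ has value $1$, and both $\{o\}$ and $Z\cup\{o\}$ index members of $C$. Hence
$$x(Z)=x(Z\cup\{o\})-x(\{o\})\in\{-2,-1,0,1,2\}.\tag{3}$$

Call $Z$ *bad* if $|Z|\le3$, $c(Z)=0$ and $x(Z)\ne0$. Take a maximal family of pairwise disjoint bad sets. No three of them have $x$-sums of the same sign, since their union would violate (3). So there are at most four, and their union $E$ has at most $12$ tokens. Every value occurs at least twice outside $E$, and no bad set is disjoint from $E$.

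Pairs of tokens with values $a,-a$ now show that $x_j=f(c_j)$ outside $E$, for an odd function $f$. Triples with values $a,a,-2a$ show that $f(2a)=2f(a)$. Thus $x_j=\lambda c_j$ outside $E$, where $\lambda=f(1)$. This $\lambda$ is an entry of $\hat x$, so it lies in $\{-1,0,1\}$ and is nonzero if all entries are.

Given any token $j$, choose $j'\notin E$ of the opposite value. Then $x_j-\lambda c_j=x(\{j,j'\})$, and (3) applies. Uniqueness of $\lambda$ follows from $|x_*-\lambda N|\le2$ and $N\ge8$.

Finally, suppose $\hat x=0$. The argument applies to every multiple of $x$, with $\lambda=0$. All these multiples have entries bounded by $2$, so $x=0$. ∎

### B.2. Proof of Proposition 3.3

*Size-blindness.* Let $b=|A\cap B|$. If $\chi_A|_C\notin V$, the council alone decides. Otherwise $\lambda=\pm1$ by Lemma 3.1, and $\chi_A(B)=2b-m$. The score of $A$ is then
$$\delta+2b\quad\text{if }\lambda=1,\qquad\qquad\delta-2(m-b)\quad\text{if }\lambda=-1 .$$
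Since $|\delta|\le2$, the first is positive whenever $b\ge2$, and the second is negative whenever $m-b\ge2$. The family is therefore size-blind.

*The case $m=N$.* The second line of (1) is now $\ell(x)+z(B)$, where $\ell(x)=x_*$ is linear. By injectivity, there is $\gamma\in\mathbb Q^C$ with $\gamma\cdot\hat x=\ell(x)$ for all $x$. Let $\mu$ equal $\kappa u+\gamma$ on $C$ and $1$ on $B$. For a large integer $\kappa$, these weights are positive and
$$\operatorname{sgn}(\mu\cdot z)=\operatorname{sgn}s_N(z)\qquad\text{for all }z\in\{-1,0,1\}^{W_N}.$$
Indeed, $\mu\cdot z=s_N(z)$ if $z|_C\in V$, and otherwise the term $\kappa u\cdot z|_C$ dominates. After scaling, $\mu$ represents both $\mathscr F_N$ and $\mathscr P_N$.

*The converse.* Suppose that nonnegative real weights $\mu$ represent $\mathscr F_m$, and fix $v\in B$. The vectors $\hat c$ and $\hat c-2\hat e_j$, where $e_j$ is the $j$th unit vector, have all entries $\pm1$. Define blocs $A_\circ$ and $A_j$, for $j\in J$, by
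$$\chi_{A_\circ}|_C=\hat c,\qquad\chi_{A_j}|_C=\hat c-2\hat e_j,$$
with $A_*\cap B=\{v\}$ and all the others disjoint from $B$.

Each of these blocs has $\lambda=1$. The bloc $A_*$ has $\delta=-2$ and $b=1$, and the others have $\delta=b=0$. So all have score zero and are ties. Since $c(J)=0$,
$$2\chi_{A_\circ}+\sum_{j\in J}c_j\chi_{A_j}=2\bigl(N\cdot\{v\}-B\bigr).\tag{4}$$
To check this, note that the left side is $2\hat c+c(J)\hat c-2\hat c=0$ on $C$, and is $-2B-c(J)B+2N\{v\}$ on $B$.

Taking the inner product of (4) with $\mu$ gives $N\mu(v)=\mu(B)$. Moreover $\mu(v)>0$, since $A_\circ$ is a tie and $A_\circ\cup\{v\}$ has score $2$. Summing over $v\in B$ gives $N=m$.

A measure representing $\mathscr P_m$ also represents $\mathscr F_m$, because $A\in\mathcal M$ exactly when $A^c\not\succeq A$. So representability of $\mathscr P_m$ also forces $m=N$. ∎

### B.3. The lower bounds

**Lemma B.1.** *Let $r\ge1$. In each case below, the members of a size-blind family with crowd sizes $m$ and $m'$ agree on all sentences of rank at most $r$.*

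1. *In $\mathcal L$, if $m,m'\ge2^{r+1}$.*
2. *In $\mathcal L_<$, with $C$ in a fixed order and placed before $B$, if $m\ge T_r$ and $m'=m+\pi_r$. Here $1\le\pi_r\le T_r$, and $T_r$ is at most a tower of twos of height $O(r)$.*
3. *In $\mathcal L_\#$, if $m>R_r|C|$ and $m'=m+\pi'_r$. Here $1\le\pi'_r\le R_r\le2^{2^{2^{O(r^2)}}}$.*

*Under the conditions of part 3, $\mathscr P_m$ and $\mathscr P_{m'}$ also agree up to rank $r$ in $\mathcal L_{\rm cp}$. The numbers $T_r,\pi_r,R_r,\pi'_r$ depend only on $r$.*

*Proof.* Duplicator always copies Spoiler's move on $C$. After $i$ rounds, the moves cut each crowd into $2^i$ cells, some possibly empty.

(1) Duplicator keeps corresponding cells either equal in size or both of size at least $2^{r-i+1}$. If two cells have size at least $2s$ and Spoiler splits one, she matches a part of size less than $s$ exactly. If there is no such part, she makes both her parts of size at least $s$. After $r$ rounds, corresponding cells have equal sizes or both have at least two members. By size-blindness, all atomic formulas agree.

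(2) In $r+1$ variables there are at most $2^{2^{O(r)}}$ quantifier-free types over bare linear orders, and each quantifier at most exponentiates the number of types. So finite linear orders fall into at most $T_r$ classes under rank-$(r+1)$ equivalence, with $T_r$ as stated. Two lengths $a<a+\pi_r$ in $\{1,\dots,T_r+1\}$ are then equivalent. Appending the same order to both preserves equivalence, since Duplicator can copy on the appended part. Hence the lengths $m$ and $m+\pi_r$ are equivalent for all $m\ge T_r$.

Duplicator follows the resulting strategy on the crowds for $r$ rounds. The spare round ensures that the two sides agree on whether a term has zero, one, or at least two members in the crowd. Thus formulas $\mathsf Mt$ agree. So do formulas $\mathsf At$ and $t<t'$, which are determined by the atomic formulas on $C$ and on $B$ separately.

(3) Put $(K_r,H_r,Q_r)=(2,|C|,1)$. For $i=r-1,\dots,0$, let $\Delta_i=(2^{i+1}K_{i+1})^{2^i}$ and
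$$(K_i,H_i,Q_i)=\bigl(\Delta_i^3,\ \Delta_i^5(H_{i+1}+Q_{i+1}),\ \Delta_i!\,Q_{i+1}\bigr).$$
The numbers $K_i$ and $Q_i$ do not depend on $C$. We have
$$\log_2K_i\le3\cdot2^i(i+2)\log_2K_{i+1},$$
so $K_0\le2^{2^{O(r^2)}}$. Also $Q_0\le(K_0!)^r$ and $H_i\le2K_0^2Q_0H_{i+1}$. Set $\pi'_r=Q_0$ and $R_r=(2K_0^2Q_0)^r$. These obey the stated bounds, and $H_0\le R_r|C|$.

Since $m,m'>H_0$ and $m\equiv m'\pmod{Q_0}$, we have $m\sim_{K_0,H_0,Q_0}m'$. By Lemma A.1, Duplicator can keep the vectors of cell sizes $(K_i,H_i,Q_i)$-equivalent after round $i$.

At the end, with the moves on $C$ fixed, each atomic formula is determined by inequalities in the cell sizes with coefficients bounded by $2$ and constants bounded by $|C|$. This is immediate for $\mathsf At$ and head counts, and follows from size-blindness for $\mathsf Mt$. For $t\succeq t'$ it follows from (1), because $m$ is the sum of the cell sizes. So Duplicator wins. ∎

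We now combine Lemma B.1 with Proposition 3.3.

For Theorem 4.1, take $p=\lceil\log_2n\rceil-2$, so that $N<n/2$. For large $n$, both $\mathscr F_N$ and $\mathscr F_{N+1}$ have at most $n$ voters. They agree up to rank $p-1$, and only the first is measurable. Hence $\rho(n)\ge p$.

For Theorem 4.3, take the least admissible $N>T_r$ and compare $\mathscr F_N$ with $\mathscr F_{N+\pi_r}$. Both have $O(T_r)$ voters. Since $\rho_<$ is nondecreasing, $\rho_<(n)=\Omega(\log^*n)$.

For Theorem 4.2, note that $|C|+1<\sqrt N$ for all large $p$. We may therefore choose $N=O(R_r^2)$ with $N-1>R_r|C|$. The structures with crowd sizes $N$ and $N+\pi'_r$ have at most $2^{2^{2^{O(r^2)}}}$ voters and agree up to rank $r$. This gives both lower bounds. De Finetti's axioms have rank at most $3$, so for $r\ge3$ they pass from $\mathscr P_N$ to $\mathscr P_{N+\pi'_r}$.

### B.4. Counting with few quantifiers

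Both lemmas below use the following observation. If $0\le k<L$, then $|X|=k$ exactly when $|X|\equiv k\pmod L$ and no proper subset of $X$ satisfies this congruence. Passing from the congruence to the equation thus costs one quantifier.

**Lemma B.2.** *For $k\le n$, the condition $|X|=k$ is expressible with rank $O(\log^*n)$, using only $\mathsf A$ and the order on $X$.*

*Proof.* Suppose all sizes up to $q\ge7$ are expressible with rank $s$, and let $0\le e<l\le q$. Then $|X|\equiv e\pmod l$ if and only if, after some $e$ elements are deleted, the rest can be two-colored so that each maximal monochromatic interval has size $l$. This has rank $s+O(1)$, and so does any conjunction of such congruences. By Nair's bound and the observation, all sizes up to $2^q-1$ are expressible with rank $s+O(1)$. Now iterate. ∎

**Lemma B.3.** *For $k\le n$, the condition $|X|=k$ is expressible with rank $O(\sqrt{\log\log\log n})$, using only $\mathsf A$ and head-count comparisons between subsets of $X$.*

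*Proof.* Fix $s\ge2$, and put $g=2^s$ and $d=4g$. With $s+3$ existential quantifiers, choose $X'\subseteq X$ and cut it into $d$ cells. Require these cells to have a common size $S$. Require also that $|X\setminus X'|=k\bmod d$, which repeated halving expresses with rank $O(s)$.

By a *number* we mean the size of a term contained in one of the cells. A single further quantifier $\exists Y$ supplies $d$ arbitrary numbers in $[0,S]$, namely the sizes of the intersections of $Y$ with the cells. Addition of numbers has rank $1$, since $|t|=|t'|+|t''|$ says that $t$ splits into parts of sizes $|t'|$ and $|t''|$.

Let $b_l=2^{g^l}$. We claim that for each integer $0\le q\le b_l$, the relation $y=qx$ between numbers is expressible with rank $l+1$. This is clear for $l=0$. For $q\le b_{l+1}=b_l^{\,g}$, write
$$q=\sum_{i=1}^gq_ib_l^{\,g-i},\qquad0\le q_i\le b_l .$$
Put $y_0=0$. Then $y=qx$ if and only if there are numbers $u_i,v_i,y_i$, for $1\le i\le g$, such that
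$$u_i=b_ly_{i-1},\qquad v_i=q_ix,\qquad y_i=u_i+v_i,\qquad y_g=y .$$
When $y=qx$, all these witnesses are at most $y\le S$. There are $3g\le d$ of them, so one quantifier supplies them all. This proves the claim.

For $0\le e<q\le b_s$, the congruence $S\equiv e\pmod q$ says that $S=qx+e\cdot1$ for some number $x$, where the last summand is omitted if $e=0$. By the claim, this has rank $O(s)$. Require $S\equiv\lfloor k/d\rfloor$ modulo every $q\le b_s$. The whole formula has rank $O(s)$ and says that
$$|X|\equiv k\pmod{d\cdot\operatorname{lcm}(1,\dots,b_s)} .$$
The modulus exceeds $2^{b_s}=2^{2^{2^{s^2}}}$. Choose the least $s\ge2$ for which this is at least $n$, and apply the observation. ∎

### B.5. The upper bounds

*Theorem 4.1.* Let $k=\lceil\log_2n\rceil$. Let $\psi(X_1,\dots,X_k)$ be the disjunction of the finitely many quantifier-free types realized in measurable frames. Every measurable frame satisfies $\forall X_1\cdots\forall X_k\,\psi$.

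Conversely, suppose that a frame with at most $n$ voters satisfies this sentence. Choose $k$ blocs whose nonempty cells are singletons. Their type is realized in a measurable frame. Give each voter the weight of the corresponding cell there. Every bloc is the value of a term in the chosen blocs, so these weights represent the frame.

For the other two theorems, it suffices to give each measurable or representable structure with at most $n$ voters a sentence of the required rank that holds in it and has only measurable or representable models. We then take the disjunction of these sentences.

*Theorem 4.3.* By Lemma B.2, "$v$ has exactly $i$ predecessors" has rank $O(\log^*n)$. We can thus name each voter, list the majorities, and so describe the ordered frame up to isomorphism.

*Theorem 4.2, frames.* Desirability is transitive (Taylor and Zwicker, 1999, Chapter 3). In a measurable frame it is total, since a voter of at least equal weight is at least as desirable. Let $W^1,\dots,W^t$ be its equivalence classes in increasing order. Transposing equivalent voters preserves $\mathcal M$, so whether $X\in\mathcal M$ depends only on the counts $|X\cap W^i|$.

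A voter lies in $W^i$ exactly when a set of representatives of the lower classes has $i-1$ members. Such a set is linearly ordered by desirability, so Lemma B.2 expresses this with rank $O(\log^*n)$. Lemma B.3 then expresses each condition $|X\cap W^i|=k$ with rank $O(\sqrt{\log\log\log n})$.

Our sentence says that desirability is a total preorder with $t$ classes of the given sizes, and that $\mathsf MX$ holds exactly for the given list of count vectors. It describes the frame up to isomorphism.

*Theorem 4.2, comparative structures.* Use the preorder $\{v\}\succeq\{w\}$ in place of desirability. Include de Finetti's axioms in the sentence, and specify which classes consist of voters with $\{v\}\succ\varnothing$. Call these classes positive.

In any model of these axioms, $\succeq$ compares subsets of one positive class by cardinality. Indeed, sets of equal size are equivalent by exchanging one member at a time, and adding a member gives a strictly greater set. So Lemma B.3 applies within each positive class, with $\succeq$ in place of head counts.

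State the number of classes and the sizes of the positive ones. State also that $X\succeq Y$ holds exactly for the given list of pairs of count vectors over the positive classes. Every model is then represented by the original weights on the positive classes and zero elsewhere. This completes the proofs of Theorems 4.1–4.3. ∎

### B.6. Proof of Proposition 4.5

Put $\varepsilon=1/(1+\|c\|_1)$ and $\eta_j=\varepsilon(\tfrac12-\operatorname{sgn}c_j)$, so that $\eta\cdot c=\varepsilon-1$. Add to the second line of (1) the term
$$\theta=\lambda+\eta\cdot x=\varepsilon\lambda+\eta\cdot(x-\lambda c).$$
By Lemma 3.1, $|\theta|\le\varepsilon(1+3|J|)$. This is less than $1$, because $\|c\|_1=28(2^{p+1}-1)>3|J|$ for $p\ge3$.

Let the majorities of $\mathscr G_m$ be the blocs of positive modified score, together with those of score zero that contain a fixed council member $w$. The modified score is odd, so exactly one of $A,A^c$ is a majority. Since $|\delta+\theta|<3$, the argument of B.2 shows that $(\mathscr G_m)$ is size-blind.

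For $m=N-1$, the modified second line is $x_*+\eta\cdot x+z(B)$, which is linear. As in B.2, there are positive integer weights that reproduce the sign of the score. Doubling them and adding $1$ to the weight of $w$ represents $\mathscr G_{N-1}$. So this game is weighted.

Now suppose that $\mathscr G_m$ is weighted by $\mu$. Every majority outweighs its complement. The modified scores of $A_\circ$ and $A_j$ are $\varepsilon$ and $2\varepsilon\operatorname{sgn}c_j$. Hence each summand on the left of (4) has positive inner product with $\mu$, and
$$N\mu(v)>\mu(B)\qquad\text{for every }v\in B .$$
Thus $\mu(B)>0$, and summing over $v$ gives $m<N$.

Given $r\ge2$, choose $N$ as in B.3 for the language in question. By Lemma B.1, $\mathscr G_{N-1}$ agrees up to rank $r$ with some $\mathscr G_{m'}$ with $m'\ge N$. Closure under supersets has rank $2$, so $\mathscr G_{m'}$ is also a constant-sum simple game, and it is not weighted. Hence no sentence of rank $r$ defines weightedness. ∎
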